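\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Settling Coordinates: An Elementary Proof of the\\
$L_1$ Bias of Steepest-Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative updates can give a dense optimizer a preference for sparse solutions. The main theorem behind the HORST optimizer makes this precise: on separable data, $L_p$ steepest descent composed with the entropy mirror map converges in direction to a KKT point of the $L_1$ max-margin problem. Its proof passes to a network of depth $p$ and invokes the max-margin theory of homogeneous networks. We give a direct proof from two compactness estimates and one differential inequality. It covers every real $p\in(1,\infty)$, every separable data set and the whole trajectory, and it assumes neither a unique solution nor a small initial loss. Since the flow preserves signs, the margin problem must be posed on the orthant of the initialization, which is the domain of the mirror map. We determine exactly when this constraint can be omitted.
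\end{abstract}

\section{Introduction}

Sparse training benefits from optimizers that concentrate weight on few coordinates. Jacobs, Jain and Burkholz \citep{horst} obtain such an optimizer, HORST, by applying the entropy mirror map after a steepest descent step. Their main theorem \citep[Theorem~4.7]{horst} concerns linear classification with the exponential loss. It states that for each integer $p\ge2$ the composed $L_p$ flow converges in direction to a KKT point of
\begin{equation}\label{eq:free}
\min\|\theta\|_1\qquad\text{such that}\qquad y_i\ip{\theta}{x_i}\ge1\quad\text{for all }i\in[K].
\end{equation}

The argument in \citep{horst} writes $\theta$ as a product of $p$ factors, applies a balance equation \citep{saddle}, and then cites the max-margin theorem for steepest descent on homogeneous networks \citep[Theorem~3.4]{flavors}. It is short on the page because the analysis takes place in that theorem. It also leaves three steps open. The cited theorem assumes that the loss falls below $1$. It describes limit points and does not show that the direction converges. Finally, it gives KKT points for the factors, and these need not be KKT points of \eqref{eq:free}, because a coordinate whose factors all vanish is automatically stationary \citep{vardi}.

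We work with $\theta$ itself, where the loss is convex. Call a coordinate \emph{settled} if its normalized negative gradient approaches a positive constant exponentially fast. We freeze the settled gradient entries at their limits and look at the other coordinates. If these grew exponentially, one of them would be settled too. So they grow subexponentially, and the entire normalized gradient then converges in the mean. Its limit supplies the KKT multipliers.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove the $L_1$ bias without a reparameterization, a balance equation, nonsmooth calculus or any earlier implicit bias theorem (Theorem~\ref{thm:main}). The same argument covers the three steps above.
\item We show that the sign constraint cannot be dropped in general (Example~\ref{ex:sign}), and we recover the conclusion for \eqref{eq:free} in every case in which it is true (Corollary~\ref{cor:free}).
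\end{itemize}

\section{Related work}

\paragraph{Steepest descent and margins.}
The closest work is \citep{horst}, together with its two ingredients \citep{saddle,flavors}. The second extends the smoothed margin analysis of Lyu and Li \citep{lyuli} to general norms. Our differential inequality is a relative of their margin monotonicity. For Euclidean gradient flow, Ji and Telgarsky \citep{jt20} prove directional convergence with Kurdyka--{\L}ojasiewicz inequalities in o-minimal structures. We follow the same principle, that an error bound gives finite length, but our error bound is elementary. The use of normalized losses as entropic dual variables is taken from \citep{jt21}.

\paragraph{Diagonal networks and multiplicative dynamics.}
Vardi, Shamir and Srebro \citep{vardi} show that KKT points of diagonal networks can fail to be optimal. Yun, Krishnan and Mobahi \citep{yun} obtain stationarity in predictor space by assuming that the gradient converges in direction. Karrenbauer, Kolev and Mehlhorn \citep{kkm} prove optimality for Physarum dynamics with a nonlinear response, using a potential of the form $\sum_j u_j\log\theta_j$. They require distinct costs for basic solutions and a response that dominates a linear one. Here ties are allowed and the response is concave on $(0,\infty)$ for $p>2$, so we do not use that potential.

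\paragraph{Proximity and error bounds.}
Lemma~\ref{lem:prox} is an instance of the classical exchange argument for proximity in linear and separable convex programming \citep{cgst,hs}. Lemma~\ref{lem:error} is in the spirit of Hoffman's error bound \citep{hoffman}. Step~3 of our proof uses the fact that a connected limit set inside a finite set is a point, as in analyses of affine scaling methods \citep{tbs}. We prove everything we need from these lines of work.

\section{The steepest-mirror flow and its dual weights}

\paragraph{Setting.}
Let $(x_i,y_i)\in\R^n\times\{\pm1\}$ for $i\in[K]$, put $a_i=y_ix_i$, and let $\cL(\theta)=\sum_i e^{-\ip{a_i}{\theta}}$. Fix $p\in(1,\infty)$ and let $1/p+1/q=1$. The entropy mirror map $\nabla R(\theta)=\log\theta$, extended to either sign as in \citep{horst}, has inverse Hessian $\operatorname{diag}|\theta|$. The flow of \citep{horst} is therefore
\begin{equation}\label{eq:source}
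\dot\theta=-|\theta|\odot\sign(\nabla\cL(\theta))\odot|\nabla\cL(\theta)|^{q-1}\big/\|\nabla\cL(\theta)\|_q .
\end{equation}
The initial point $\theta(0)$ has no zero entries, so that the mirror map is defined there. Let $\cO$ be the closed orthant containing it. A maximal solution \emph{converges in direction} to $\theta^*$ if $\theta/\|\theta\|_1\to\theta^*/\|\theta^*\|_1$ at the end of its interval of existence.

The flow never leaves $\cO$, so the margin problem on the domain of the mirror map is
\begin{equation}\label{eq:lp}
\min_{\theta\in\cO}\|\theta\|_1\qquad\text{such that}\qquad \ip{a_i}{\theta}\ge1\quad\text{for all }i\in[K].
\end{equation}
Throughout, \emph{separable} means that \eqref{eq:lp} is feasible. Otherwise no limit direction could separate the data. The constraint $\theta\in\cO$ is not displayed in \citep{horst}, but it is needed.

\begin{example}[Signs matter]\label{ex:sign}
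Take $K=1$, $a_1=(1,-2)$ and $\theta(0)=(1,1)$. The first coordinate diverges and the second tends to zero, so the limit direction is $(1,0)$. This point solves \eqref{eq:lp}, whereas the only KKT point of \eqref{eq:free} is $(0,-\tfrac12)$.
\end{example}

\paragraph{Normal form.}
By reflecting coordinates we may assume $\cO=\R^n_{\ge0}$. Let $A$ be the matrix with columns $a_i$, let $\Delta$ be the probability simplex in $\R^K$, and set
\[
\pi_i(\theta)=\frac{e^{-\ip{a_i}{\theta}}}{\cL(\theta)},\qquad
g(\theta)=A\pi(\theta)=-\frac{\nabla\cL(\theta)}{\cL(\theta)},\qquad
\phi(s)=\sign(s)|s|^{q-1}.
\]
After a change of time (Appendix~\ref{app:time}), every maximal solution of \eqref{eq:source} satisfies
\begin{equation}\label{eq:flow}
\dot\theta_j=\theta_j\,\phi(g_j),\qquad \theta_j>0,\qquad t\in[0,\infty).
\end{equation}
As $g$ is bounded, each $\log\theta_j$ is Lipschitz in $t$. We write $\|\cdot\|$ for the maximum norm and $g_J$ for the restriction of $g$ to $J\subseteq[n]$. The norm of an empty vector is $0$. The letter $C$ denotes positive constants that may change from line to line.

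\paragraph{Frozen weights.}
The following definition holds part of $g$ fixed at prescribed values.

\begin{definition}[Frozen weights]\label{def:frozen}
Fix $b\in\R^n$. For $J\subseteq[n]$ and $\sigma\in\Delta$ let
\[
\Delta_J=\{\sigma\in\Delta:(A\sigma)_J=b_J\},\qquad
\Phi_\theta(\sigma)=\ip{A\sigma-b}{\theta}+\sum_i\sigma_i\log\sigma_i .
\]
If $\Delta_J\neq\emptyset$, let $\pi^J(\theta)$ be the minimizer of the strictly convex function $\Phi_\theta$ on $\Delta_J$, and let $G_J(\theta)$ be the minimum value.
\end{definition}

Lagrange multipliers give $\pi^\emptyset=\pi$. Both $\pi^J$ and $G_J$ depend only on the coordinates $\theta_j$ with $j\notin J$. By compactness and uniqueness, $\pi^J$ is continuous. Testing each minimizer in the other problem gives
\[
\ip{A\pi^J(\theta')-b}{\theta'-\theta}\le G_J(\theta')-G_J(\theta)\le\ip{A\pi^J(\theta)-b}{\theta'-\theta},
\]
so $\nabla G_J=A\pi^J-b$. Finally, the sum $\sum_i\sigma_i\log\sigma_i$ always lies in $[-\log K,0]$.

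\section{Implicit bias characterization}

\paragraph{Two static estimates.}
Fix $b$ and $J$ with $\Delta_J\ne\emptyset$. In the next two lemmas $C$ does not depend on $\theta$. The first says that freezing entries which are already close to their targets barely moves the weights, however large $\theta$ is.

\begin{lemma}[Proximity]\label{lem:prox}
For all $\theta$ we have $\|\pi^J(\theta)-\pi(\theta)\|\le C\|g_J(\theta)-b_J\|$.
\end{lemma}
\begin{proof}
Let $d=\pi^J-\pi$. Let $Q$ be the closed cone of vectors $k$ with $\sum_ik_i=0$ and $k_i=s_id_i$ for some $s_i\ge0$. Suppose that a nonzero $k\in Q$ has $(Ak)_J=0$, and scale it so that all $s_i\le1$. Then $\pi+k\in\Delta$ and $\pi^J-k\in\Delta_J$. In each coordinate the two points have moved toward each other by the same amount. As $\Phi_\theta$ is a sum of convex functions of single coordinates,
\[
\Phi_\theta(\pi+k)+\Phi_\theta(\pi^J-k)\le\Phi_\theta(\pi)+\Phi_\theta(\pi^J).
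\]
This contradicts uniqueness of the minimizers. Hence $(Ak)_J\ne0$ on the unit sphere of $Q$, and compactness gives $\|k\|\le C\|(Ak)_J\|$ on $Q$. The cone depends only on the sign pattern of $d$, so one $C$ serves for all $\theta$. Take $k=d$.
\end{proof}

The second lemma bounds $G_J$ by the quantity that the flow dissipates.

\begin{lemma}[Error bound]\label{lem:error}
For $\theta\ge0$ put
\[
M=\sum_{j\notin J}\theta_j,\qquad D=\sum_{j\notin J}\theta_j\bigl(\phi(g_j)-\phi(b_j)\bigr)(g_j-b_j).
\]
Every term of $D$ is nonnegative, and $|G_J(\theta)|\le C\bigl(1+D+M\|g_J-b_J\|\bigr)$.
\end{lemma}
\begin{proof}
The terms are nonnegative because $\phi$ is increasing. For $\pi\in\Delta$ and $\delta\in(0,1)$ let
\[
I=\{i:\pi_i\ge\delta\},\qquad J'=\{j:|(A\pi-b)_j|\le\delta\}.
\]
There is a $\delta$ such that, for every $\pi$, some $\sigma\in\Delta_{J'}$ is supported in $I$. Otherwise take counterexamples with $\delta\to0$, and pass to a subsequence on which $I,J'$ are constant and $\pi$ converges. The limit is such a $\sigma$, a contradiction.

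Fix this $\delta$ and take $\pi=\pi(\theta)$. If $\|g_J-b_J\|>\delta$, the trivial bound $|G_J|\le C(1+M)$ suffices. Otherwise $J\subseteq J'$, so $\sigma\in\Delta_J$. For $i\in I$ and any $l$ we have $\pi_i\ge\delta\pi_l$, that is, $\ip{a_i}{\theta}\le\ip{a_l}{\theta}+\log(1/\delta)$. Averaging over $i$ with weights $\sigma$ and over $l$ with weights $\pi^J$ gives the first inequality in
\[
\ip{A\sigma-b}{\theta}-\log(K/\delta)\le G_J(\theta)\le\ip{A\sigma-b}{\theta}.
\]
The second holds because $G_J\le\Phi_\theta(\sigma)$. Finally, $|\ip{A\sigma-b}{\theta}|\le C\sum_{j\notin J'}\theta_j\le CD$, since $|g_j-b_j|>\delta$ outside $J'$ and $\phi$ is strictly increasing.
\end{proof}

\paragraph{Implicit bias of the flow.}
These two estimates are all that the dynamical argument needs.

\begin{theorem}\label{thm:main}
Let $p\in(1,\infty)$, let $\theta(0)$ have no zero entries, and suppose that \eqref{eq:lp} is feasible. Then every maximal solution of \eqref{eq:source} converges in direction to a KKT point of \eqref{eq:lp}, and hence to a global minimizer.
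\end{theorem}
\begin{proof}
Freeze the set $U$ of settled coordinates and differentiate $G_U$ along the flow. The two lemmas bound the integral of $D$, which forces the coordinates outside $U$ to grow subexponentially. The weights $\pi$ then converge in the mean, and their limit gives the multipliers. Appendix~\ref{app:main} carries out these steps in full.
\end{proof}

\begin{corollary}\label{cor:free}
Let \eqref{eq:free} be feasible.
\begin{enumerate}
\item[(i)] The flow converges in direction to a KKT point of \eqref{eq:free} if and only if $\cO$ contains one.
\item[(ii)] If the flow is run on the doubled features $(x_i,-x_i)$ from any $(\theta^+,\theta^-)>0$, then $\theta^+-\theta^-$ converges in direction to a KKT point of \eqref{eq:free}.
\end{enumerate}
\end{corollary}
\begin{proof}
The KKT points of \eqref{eq:free} are its minimizers. If $\cO$ contains one, then \eqref{eq:free} and \eqref{eq:lp} have the same value and Theorem~\ref{thm:main} applies. Conversely, every limit direction lies in $\cO$. For (ii), the doubled version of \eqref{eq:lp} is the usual linear programming form of \eqref{eq:free}. The difference of the two halves of any of its minimizers solves \eqref{eq:free}, and in particular is nonzero.
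\end{proof}

\section{Conclusion and future work}

The $L_1$ bias of steepest-mirror descent can be derived in the original coordinates by elementary means. Convexity lets us freeze the coordinates that have settled, and one inequality then treats all growth rates alike. The argument needs $\phi$ to be strictly increasing, and the conclusion fails at $p=\infty$. There the single data point $a_1=(2,1)$ and a positive initialization give $\theta(t)=e^t\theta(0)$, so the direction never moves. Natural next questions are how the convergence time depends on $p$, and whether the proof extends to discrete steps and momentum.

\begin{thebibliography}{99}
\bibitem{horst} T.~Jacobs, R.~Jain and R.~Burkholz. HORST: Composing optimizer geometries for sparse transformer training. arXiv:2605.21104, 2026.
\bibitem{saddle} T.~Jacobs, C.~Zhou and R.~Burkholz. Never saddle for reparameterized steepest descent as mirror flow. arXiv:2603.02064, 2026.
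\bibitem{flavors} N.~Tsilivis, E.~Gronich, J.~Kempe and G.~Vardi. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. arXiv:2410.22069.
\bibitem{vardi} G.~Vardi, O.~Shamir and N.~Srebro. On margin maximization in linear and ReLU networks. \emph{NeurIPS}, 2022. arXiv:2110.02732.
\bibitem{lyuli} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{jt20} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem{jt21} Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. \emph{ALT}, 2021.
\bibitem{yun} C.~Yun, S.~Krishnan and H.~Mobahi. A unifying view on implicit bias in training linear neural networks. \emph{ICLR}, 2021. arXiv:2010.02501.
\bibitem{kkm} A.~Karrenbauer, P.~Kolev and K.~Mehlhorn. Convergence of the non-uniform Physarum dynamics. arXiv:1901.07231.
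\bibitem{cgst} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34:251--264, 1986.
\bibitem{hs} D.~S.~Hochbaum and J.~G.~Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{Journal of the ACM} 37(4):843--862, 1990.
\bibitem{hoffman} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49:263--265, 1952.
\bibitem{tbs} P.~Tseng, I.~M.~Bomze and W.~Schachinger. A first-order interior-point method for linearly constrained smooth optimization. \emph{Mathematical Programming} 127:399--424, 2011.
\end{thebibliography}

\appendix

\section{Preliminaries on the time change}\label{app:time}

Let $u$ be feasible for \eqref{eq:lp}. Then $\ip{g}{u}\ge1$ everywhere, so $\nabla\cL$ never vanishes. The right side of \eqref{eq:source} is $\rho(\theta)\,|\theta|\odot\phi(g)$, where $\rho=\cL^{q-1}/\|\nabla\cL\|_q$ is positive and continuous.

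Take a maximal solution on $[0,T)$ and use $s=\int_0^t\rho$ as the new time. Then $|d\theta_j/ds|\le C|\theta_j|$, so signs are preserved and the equation in \eqref{eq:flow} holds. If $s$ stayed bounded, $\theta$ would converge to a point of the open orthant. Then $\rho$ would be bounded below, $T$ would be finite, and Peano's theorem would extend the solution. So $s$ ranges over $[0,\infty)$. The same reasoning applies to any other positive continuous normalization, such as division by $\|\nabla\cL\|_q^{q-1}$. Uniqueness of solutions is not used anywhere.

\section{Main result}\label{app:main}

We prove Theorem~\ref{thm:main} for a solution of \eqref{eq:flow}. Constants may depend on this solution but not on $t$. Integrals without limits are over $t\in[0,\infty)$. We will use that, for $c>0$, the quantities $|\phi(s)-\phi(c)|$ and $|s-c|$ are within constant factors of each other for bounded $s$. This holds because $\phi$ is continuous and strictly increasing, with $0<\phi'(c)<\infty$.

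Call $j$ \emph{settled} if there are $b_j>0$ and $\kappa>0$ with $\int e^{\kappa t}|g_j-b_j|<\infty$. Let $U$ be the set of all settled coordinates, possibly empty, and put
\[
\xi=\|g_U-b_U\|,\qquad M=\sum_{j\notin U}\theta_j,\qquad
\mu=\limsup_{t\to\infty}\frac{\log(1+M)}{t}\in[0,\infty),\qquad c=\phi^{-1}(\mu).
\]
Complete $b$ by setting $b_j=c$ for $j\notin U$. Since $\xi\to0$ along a sequence of times, compactness gives $\Delta_U\neq\emptyset$. Write $G(t)=G_U(\theta(t))$, and let $D$ be as in Lemma~\ref{lem:error} with $J=U$.

\paragraph{Step 1: The differential inequality.}
Let $\tilde g=A\pi^U(\theta)$. Lemma~\ref{lem:prox} gives $\|\tilde g-g\|\le C\xi$, and $\ip{\tilde g-b}{\theta}\ge G$ by definition of $G$. Since $\nabla G_U=\tilde g-b$ vanishes on $U$,
\begin{equation}\label{eq:energy}
\dot G=\sum_{j\notin U}\theta_j\bigl(\phi(g_j)-\mu\bigr)(\tilde g_j-c)+\mu\ip{\tilde g-b}{\theta}
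\ \ge\ D-CM\xi+\mu G .
\end{equation}
By Lemma~\ref{lem:error} and the definition of $U$, we can fix $\varepsilon>0$ so small that
\[
\varepsilon|G|\le\tfrac12(1+D+M\xi),\qquad \int e^{2\varepsilon t}\xi<\infty,\qquad \varepsilon<\mu\ \text{ if }\mu>0 .
\]
As $M\le Ce^{(\mu+\varepsilon)t}$, we have
\begin{equation}\label{eq:noise}
\int e^{(\varepsilon-\mu)t}M\xi<\infty .
\end{equation}
For both choices $\nu=\mu\pm\varepsilon$, inequality \eqref{eq:energy} gives
\begin{equation}\label{eq:tilt}
\frac{d}{dt}\bigl(e^{-\nu t}G\bigr)\ge e^{-\nu t}\bigl(\tfrac12D-C-CM\xi\bigr).
\end{equation}
Take $\nu=\mu+\varepsilon$. Then $e^{-\nu t}G\to0$, because $|G|\le C(1+M)$. Integrating \eqref{eq:tilt} from $t$ to $\infty$, dropping $D$ and using \eqref{eq:noise}, we get
\begin{equation}\label{eq:upper}
G(t)\le C\int_t^\infty e^{-(\mu+\varepsilon)(s-t)}(1+M\xi)\,ds\le C+Ce^{(\mu-\varepsilon)t}.
\end{equation}

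\paragraph{Step 2: Unsettled coordinates grow subexponentially.}
Suppose that $\mu>0$. Integrate \eqref{eq:tilt} from $0$ with $\nu=\mu-\varepsilon>0$. By \eqref{eq:noise} and \eqref{eq:upper},
\[
\int e^{(\varepsilon-\mu)t}D<\infty .
\]
For $j\notin U$ let $v_j=e^{-\mu t}\theta_j$, so that $\dot v_j=v_j(\phi(g_j)-\phi(c))$. Since $c>0$, we have $\dot v_j^2\le Cv_je^{-\mu t}D$. The inequality between the arithmetic and geometric means yields
\[
e^{\varepsilon t/4}|\dot v_j|\le C\bigl(e^{-\varepsilon t/2}v_j+e^{(\varepsilon-\mu)t}D\bigr).
\]
The right side is integrable, because $v_j\le Ce^{\varepsilon t/4}$ by definition of $\mu$. Hence $v_j$ converges, with error $O(e^{-\varepsilon t/4})$.

If all these limits were zero, then $M=O(e^{(\mu-\varepsilon/4)t})$, contrary to the definition of $\mu$. So some $v_j$ is bounded below by a positive constant. For this $j$ we have $|g_j-c|\le C|\dot v_j|$, so $j$ is settled. This contradicts $j\notin U$. Therefore $\mu=c=0$.

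\paragraph{Step 3: The weights converge in the mean.}
Now $G$ is bounded above by \eqref{eq:upper}, so \eqref{eq:energy} and \eqref{eq:noise} give
\[
\int D=\int\sum_{j\notin U}\theta_j|g_j|^q<\infty .
\]
Take any sequence $t_k\to\infty$. Along a subsequence, each $\theta_j(t_k)$ with $j\notin U$ either tends to zero or stays bounded away from zero. The same alternative holds uniformly on the windows $W_k=[t_k,t_k+1]$, since $\log\theta_j$ is Lipschitz. Let $J$ consist of $U$ and the coordinates of the second kind.

Integrability of $\xi$ and $D$ gives $\int_{W_k}\|g_J-b_J\|\to0$. In particular $\Delta_J\ne\emptyset$. The function $\pi^J$ is continuous and depends only on coordinates that tend to zero on $W_k$. So Lemma~\ref{lem:prox} gives
\begin{equation}\label{eq:window}
\int_{W_k}\|\pi(\theta(s))-\pi^J(0)\|\,ds\to0 .
\end{equation}
There are only finitely many points $\pi^J(0)$. Thus the bounded continuous curve $t\mapsto\int_t^{t+1}\pi(\theta(s))\,ds$ has finitely many limit points, and so it converges to some $\pi^*\in\Delta$. The point $\pi^J(0)$ in \eqref{eq:window} must always equal $\pi^*$. As the sequence $t_k$ was arbitrary,
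\[
\int_t^{t+1}\|\pi(\theta(s))-\pi^*\|\,ds\to0\qquad(t\to\infty).
\]
Put $h=A\pi^*$. Then $h_U=b_U$. By \eqref{eq:flow} and the continuity of $\phi$, we have $t^{-1}\log\theta_j\to\phi(h_j)$ for every $j$. Since $\mu=0$, it follows that $h_j\le0$ for $j\notin U$.

\paragraph{Step 4: The KKT conditions.}
A feasible point $u\ge0$ of \eqref{eq:lp} satisfies $\ip{h}{u}\ge1$, so $\gamma:=\max_jh_j$ is positive and is attained only in $U$. For $j\in U$ the function $\phi(g_j)-\phi(h_j)$ is integrable, so $e^{-\phi(h_j)t}\theta_j$ has a positive finite limit. The other coordinates grow subexponentially. Hence
\[
e^{-\phi(\gamma)t}\theta(t)\to v\ge0,\qquad \operatorname{supp}v=\{j:h_j=\gamma\}\neq\emptyset .
\]
Let $m=\min_i\ip{a_i}{v}$, attained at $l$. If $\ip{a_i}{v}>m$, then $\pi_i(\theta)\le e^{-\ip{a_i-a_l}{\theta}}\to0$, so $\pi_i^*=0$. Consequently
\[
m=\sum_i\pi_i^*\ip{a_i}{v}=\ip{h}{v}=\gamma\|v\|_1>0 .
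\]
The flow converges in direction to $\theta^*=v/m$, which is feasible for \eqref{eq:lp}. The multipliers $\lambda=\pi^*/\gamma\ge0$ satisfy
\[
\lambda_i\bigl(\ip{a_i}{\theta^*}-1\bigr)=0\ \text{ for all }i,\qquad
(A\lambda)_j\le1\ \text{ for all }j,\ \text{ with equality if }\theta_j^*>0 .
\]
These are the KKT conditions of the linear program \eqref{eq:lp}. They also certify optimality, since every feasible $u$ has $\|u\|_1\ge\ip{A\lambda}{u}\ge\sum_i\lambda_i=\|\theta^*\|_1$. \hfill$\square$

\end{document}
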